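\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Ca}{C_{\alpha\bullet}}
\newcommand{\Gb}{G_{\beta\bullet}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Solution Uniqueness in Convex Piecewise Affine Optimization via a Tilted Residual, with Applications to LASSO and Basis Pursuit Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mousavi and Shen which characterizes, by a rank condition and strictly positive dual variables, when a given vector is the only minimizer of a convex piecewise affine function over a polyhedron. The proof adds a small linear term to a sum of squared residuals and minimizes the result over a ball. The equation stating that the gradient vanishes is exactly the required dual certificate. No duality theorem, theorem of the alternative, separation argument, or subdifferential is used. The three companion theorems on LASSO and basis pursuit denoising problems then follow from a single proposition. We also correct two normalizations in the original statements.
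\end{abstract}

%-------------------------------------------------------------
\section{Introduction}

Sparse recovery by $\ell_1$ minimization identifies a signal only if that signal is the sole minimizer. This is not automatic, because the $\ell_1$-norm is affine on each orthant. One therefore wants a test, stated in terms of the problem data, which decides whether an individual feasible vector is the unique solution.

The standard tests combine a rank condition with a dual certificate \cite{Fuchs04}. The papers \cite{ZYY16,ZYC15} show that such conditions are both necessary and sufficient for basis pursuit (BP), LASSO, and basis pursuit denoising (BPDN), and \cite{Gilbert17} gives a short convex analytic proof for BP and treats polyhedral gauges. For linear programs, results of this type go back to Mangasarian \cite{Mangasarian79}. Mousavi and Shen \cite{MS} allow an arbitrary convex piecewise affine (PA) function and arbitrary polyhedral constraints. Their main result \cite[Theorem 3.1]{MS} concerns a BP-like problem and is derived from strong duality in linear programming. Its LASSO and BPDN counterparts \cite[Theorems 3.2--3.4]{MS} use, in addition, subdifferential optimality conditions and Motzkin's transposition theorem.

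We prove all four theorems without these tools. Uniqueness means that a certain sum of squared residuals vanishes only at the origin. If this function is tilted by a small linear term, it still has a stationary point. We choose the tilt so that it adds the same positive constant to every inequality multiplier, and the stationarity equation then becomes the certificate. The only analytic facts needed for the main theorem are that a continuous function attains its minimum on a compact set, and that the gradient vanishes at an interior minimizer. The ingredients come from classical penalty methods and are credited in Section~\ref{subsect:comparison}.

Section~\ref{sect:prelim} fixes the setting. Section~\ref{sect:main} proves the main theorem and compares the proof with earlier ones. Section~\ref{sect:applications} deduces the other three theorems, and Section~\ref{sect:conclusion} concludes.

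{\it Notation}. We write $\|\cdot\|$ for the Euclidean norm, $\one$ for a vector of ones, and $\ker A$ for the null space of $A$. Vector inequalities and the positive part $u_+:=\max(u,0)$ are taken entrywise; in particular, $u>0$ means that every entry is positive. The function $\|u_+\|^2$ is continuously differentiable with gradient $2u_+$. The rows of $C$ with indices in $\alpha$ form the matrix $\Ca$, and a block with an empty index set is omitted. Statement numbers for \cite{MS} refer to its arXiv version.

%-------------------------------------------------------------
\section{Preliminary: Convex PA Functions and Active Inequalities} \label{sect:prelim}

Fix $A\in\R^{m\times N}$, $y\in\R^m$, $C\in\R^{q\times N}$, $d\in\R^q$, and a convex PA function, given as in \cite{MS} by
\[
  g(x)=\max_{i=1,\ldots,\ell}\big(p_i^Tx+\gamma_i\big).
\]
For a point $x^*$ with $Cx^*\ge d$, put
\[
  \alpha:=\{i \mid (Cx^*-d)_i=0\},\qquad
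  \Ical:=\{i \mid p_i^Tx^*+\gamma_i=g(x^*)\},\qquad
  M:=\begin{bmatrix}-\Ca\\ W\end{bmatrix},
\]
where $W$ has the rows $p_i^T$, $i\in\Ical$. Redundant rows of $W$, which are discarded in \cite{MS}, are allowed here.

A feasible point $x^*$ of a minimization problem is its unique minimizer exactly when $v=0$ is the only vector for which $x^*+v$ is feasible and has objective value at most that of $x^*$. We call these requirements on $v$ the {\em comparison system}. For every problem below, it has the form treated in the next lemma, with an equation counted as two inequalities.

\begin{lemma} \label{lem:active}
Let $\psi_1,\ldots,\psi_n:\R^N\to\R$ be continuous convex functions with $\psi_j(0)\le0$. The system $\psi_j(v)\le0$, $j=1,\ldots,n$, has a nonzero solution if and only if its {\em active subsystem}, formed by the inequalities with $\psi_j(0)=0$, has one.
\end{lemma}

\begin{proof}
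Let $v\ne0$ solve the active subsystem. For small $t>0$, the vector $tv$ satisfies the active inequalities by convexity and the others by continuity. The converse is immediate.
\end{proof}

%-------------------------------------------------------------
\section{Unique Optimal Solution via a Tilted Residual} \label{sect:main}

\subsection{The Basis Pursuit-like Problem}

The main theorem concerns the problem
\begin{equation} \label{eqn:BP}
  \min_{x\in\R^N}\ g(x)\quad\text{subject to}\quad Ax=y,\quad Cx\ge d.
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{MS}}] \label{thm:BP}
A feasible point $x^*$ of \eqref{eqn:BP} is its unique minimizer if and only if
\begin{itemize}
 \item[(i)] $\ker A\cap\ker\Ca\cap\ker W=\{0\}$; and
 \item[(ii)] $A^Tz-\Ca^Tz'+W^Tz''=0$ for some $z\in\R^m$, $z'>0$, and $z''>0$.
\end{itemize}
In addition, (ii) is equivalent to
\begin{itemize}
 \item[(iii)] condition (ii) holds with $\one^Tz''=1$.
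\end{itemize}
\end{theorem}

\begin{proof}
The comparison system is
\[
  Av=0,\qquad d-C(x^*+v)\le0,\qquad p_i^T(x^*+v)+\gamma_i-g(x^*)\le0\quad(i=1,\ldots,\ell),
\]
and its active subsystem is $Av=0$, $Mv\le0$. By Lemma~\ref{lem:active}, $x^*$ is the unique minimizer exactly when the squared residual
\[
  Q(v):=\|Av\|^2+\|(Mv)_+\|^2
\]
is positive for all $v\ne0$.

``Only if''. Condition (i) holds because $Q$ vanishes on $\ker A\cap\ker M$. Since $Q$ has a positive minimum on the unit sphere, we can fix $\delta>0$ so small that
\[
  Q_\delta(v):=Q(v)+2\delta\,\one^TMv
\]
is positive on that sphere. As $Q_\delta(0)=0$, the minimum of $Q_\delta$ over the closed unit ball is attained at an interior point $\bar v$. Hence
\begin{equation} \label{eqn:certificate}
  0=\tfrac12\nabla Q_\delta(\bar v)=A^T(A\bar v)+M^T\big((M\bar v)_++\delta\one\big).
\end{equation}
This is (ii), with $z:=A\bar v$ and $(z',z''):=(M\bar v)_++\delta\one>0$.

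``If''. Put $u:=(z',z'')>0$, and let $Q(v)=0$, that is, $Av=0$ and $Mv\le0$. By (ii), $u^TMv=-z^TAv=0$. Thus $Mv=0$, and (i) gives $v=0$.

Finally, $\Ical$ is nonempty, so dividing the multipliers in (ii) by $\one^Tz''>0$ gives (iii).
\end{proof}

\begin{remark} \label{rem:normalization}
Condition (iii) is printed in \cite{MS} with the further requirement $z''<\one$. When $|\Ical|\ge2$, this follows from $z''>0$ and $\one^Tz''=1$. When $|\Ical|=1$, it cannot be met and must be dropped, as the problem of minimizing $x\in\R$ subject to $x\ge0$ shows (take $A=0$ and $y=0$). The same applies to \cite[Theorems 3.2--3.4]{MS}.
\end{remark}

We record a special case for use in Section~\ref{sect:applications}.

\begin{corollary} \label{coro:cone}
Let $B$ and $H$ be matrices with $N$ columns. The system $Bv=0$, $Hv\le0$ has only the zero solution if and only if $\ker B\cap\ker H=\{0\}$ and $B^Tz+H^Tu=0$ for some $z$ and some $u>0$.
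\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:BP} at $x^*=0$, with $g=0$ (one piece), $A=B$, $C=-H$, $y=0$, and $d=0$.
\end{proof}

\subsection{Comparison with Related Proofs in the Literature} \label{subsect:comparison}

The reduction to $Av=0$, $Mv\le0$ and the final scaling are as in \cite{MS}, and the ``if'' part is the usual weak duality computation. The difficulty of the theorem is the existence of positive multipliers. Corollary~\ref{coro:cone}, which is \cite[Lemma 3.1]{MS}, is a form of Stiemke's theorem \cite{Stiemke15}, so every proof has to establish or import a result of that strength.

The earlier proofs known to us import it. The paper \cite{MS} introduces the linear program of minimizing $\one^TMv$ subject to $Av=0$, $Mv\le0$, forms its dual, and applies strong duality. The approach of \cite{Gilbert17}, adapted to \eqref{eqn:BP} in \cite[Section 3.1.1]{MS}, rests on the calculus of subdifferentials and relative interiors. The more recent criteria in \cite{FNP24,NPVV26} cover nonpolyhedral functions by means of radial cones. They presuppose an optimality multiplier, and the passage to positive multipliers in \cite[Remark 3.11]{NPVV26} invokes Gordan's theorem.

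A self-contained proof could also be assembled from a known proof of Stiemke's theorem. One would restrict $M$ to $\ker A$ and find $u>0$ with $M^Tu\perp\ker A$. This can be done by induction \cite{Stiemke15}, by separating a simplex from a subspace, or by showing that a sum of exponentials is coercive and minimizing it (cf.\ \cite[Section 2.2]{BL06}). One would then recover $z$ from $(\ker A)^\perp=\operatorname{range}A^T$. The last two routes are short, and our gain over them is smaller than over the proofs above. It consists in needing no restriction to a subspace, no separation or growth estimate, and no recovery step: all the multipliers appear explicitly in the one line \eqref{eqn:certificate}.

\begin{remark}
The devices we use have the following sources. Obtaining an interior stationary point from a quadratic penalty that is positive on a sphere and zero at its center is McShane's idea \cite{McShane73}; his proof of the multiplier rule goes on to normalize the multipliers and pass to a limit. Least-squares residuals serve as certificates in theorems of the alternative in \cite{CHP17,Dax93,GE03}. The function $Q_\delta$ is the exterior penalty function of the auxiliary linear program of \cite{MS}, and minimizers of such penalties are known to yield exact dual solutions \cite{Mangasarian04}. What we add is the observation that uniqueness is precisely the hypothesis which makes the sphere argument work for this penalty, so that one minimization, with no limit, proves the theorem.
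\end{remark}

%-------------------------------------------------------------
\section{Applications to LASSO-like and Basis Pursuit Denoising-like Problems} \label{sect:applications}

From now on, $f:\R^m\to\R$ is $C^1$ and strictly convex. For the point $x^*$ under study, put
\[
  \varphi(v):=f(Ax^*-y+Av)-f(Ax^*-y),\qquad h:=\nabla\varphi(0)=A^T\nabla f(Ax^*-y).
\]
The function $\varphi$ is convex and vanishes on $\ker A$. The strict gradient inequality for $f$ gives
\begin{equation} \label{eqn:strict}
  \varphi(v)\le h^Tv\quad\Longrightarrow\quad Av=0.
\end{equation}
Conditions (i)--(iii) of Theorem~\ref{thm:BP} involve only $A$, $\Ca$, and $W$, so we may refer to them even if $Ax^*\ne y$.

\subsection{An Inequality System Common to the Three Problems}

The next proposition is obtained by applying Corollary~\ref{coro:cone} twice. The second application uses the standard device of isolating the implicit equalities of a linear system; see \cite{Adler13,vonStengel24} for related derivations of one theorem of the alternative from another.

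\begin{proposition} \label{prop:system}
Let $H\in\R^{n\times N}$, and let $\sigma\in\R^n$ be nonnegative and nonzero. The system
\begin{equation} \label{eqn:system}
  Hv+\varphi(v)\,\sigma\le0
\end{equation}
has only the zero solution if and only if
\begin{itemize}
 \item[(a)] $\ker A\cap\ker H=\{0\}$;
 \item[(b)] $A^Tz+H^Tu=0$ for some $z\in\R^m$ and $u>0$; and
 \item[(c)] $h+H^T\lambda=0$ for some $\lambda\ge0$ with $\sigma^T\lambda=1$.
\end{itemize}
\end{proposition}

\begin{proof}
By Corollary~\ref{coro:cone}, conditions (a) and (b) together say that \eqref{eqn:system} has no nonzero solution in $\ker A$. Under (c), multiplying \eqref{eqn:system} by $\lambda^T$ gives $\varphi(v)\le h^Tv$, so every solution lies in $\ker A$ by \eqref{eqn:strict}. It remains to derive (c) when \eqref{eqn:system} has only the zero solution.

Let $G:=H+\sigma h^T$. Among all solutions of $Gv\le0$, choose $\widehat v$ for which the set $\beta:=\{j\mid (G\widehat v)_j=0\}$ has the fewest elements. Then $\sigma_j>0$ for some $j\in\beta$. Otherwise $(G\widehat v)_j<0$ whenever $\sigma_j>0$, and in particular $\widehat v\ne0$. The $j$th entry on the left of \eqref{eqn:system} at $v=t\widehat v$ is $t(G\widehat v)_j+\sigma_j\,o(t)$, so $t\widehat v$ would be a nonzero solution for small $t>0$.

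Next, $\Gb v\le0$ implies $\Gb v=0$. Otherwise, for small $t>0$, we would have $G(\widehat v+tv)\le0$ with fewer zero entries than $G\widehat v$. Let $B$ be the orthogonal projector onto $\ker\Gb$. Then $Bv=0$ and $\Gb v\le0$ force $v=Bv=0$, and Corollary~\ref{coro:cone} gives $Bz+\Gb^Tu=0$ for some $z$ and $u>0$. The two summands are orthogonal, so $\Gb^Tu=0$. Extend $u$ by zeros to $\R^n$. By the previous paragraph $\sigma^Tu>0$, and $\lambda:=u/\sigma^Tu$ satisfies $0=G^T\lambda=H^T\lambda+h$.
\end{proof}

\subsection{The LASSO-like Problem}

Here the loss is added to the objective:
\begin{equation} \label{eqn:LASSO}
  \min_{x\in\R^N}\ f(Ax-y)+g(x)\quad\text{subject to}\quad Cx\ge d.
\end{equation}

\begin{theorem}[{\cite[Theorem 3.2]{MS}}]
A feasible point $x^*$ of \eqref{eqn:LASSO} is its unique minimizer if and only if (i) and (iii) of Theorem~\ref{thm:BP} hold and $h-\Ca^Tw+W^Tw'=0$ for some $w\ge0$ and $w'\ge0$ with $\one^Tw'=1$.
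\end{theorem}

\begin{proof}
The active subsystem of the comparison system is $-\Ca v\le0$, $Wv+\varphi(v)\one\le0$. Apply Lemma~\ref{lem:active} and Proposition~\ref{prop:system} with $H=M$ and $\sigma=(0,\one)$.
\end{proof}

\subsection{The Basis Pursuit Denoising I-like Problem}

Here the loss is a constraint, with a bound $\varepsilon\in\R$:
\begin{equation} \label{eqn:BPDN1}
  \min_{x\in\R^N}\ g(x)\quad\text{subject to}\quad f(Ax-y)\le\varepsilon,\quad Cx\ge d.
\end{equation}

\begin{theorem}[{\cite[Theorem 3.3]{MS}}]
For a feasible point $x^*$ of \eqref{eqn:BPDN1}, there are two cases.
\begin{itemize}
 \item[C.1] If $f(Ax^*-y)<\varepsilon$, then $x^*$ is the unique minimizer if and only if $\ker\Ca\cap\ker W=\{0\}$ and $\Ca^Tz=W^Tz'$ for some $z>0$ and $z'>0$ with $\one^Tz'=1$.
 \item[C.2] If $f(Ax^*-y)=\varepsilon$, then $x^*$ is the unique minimizer if and only if (i) and (iii) of Theorem~\ref{thm:BP} hold and, in case $\mathcal K:=\{v\mid h^Tv<0,\ \Ca v\ge0\}$ is nonempty,
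 \begin{equation} \label{eqn:KKT}
   h-\Ca^Tw+W^Tw'=0\quad\text{for some } w\ge0,\ w'\ge0.
 \end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:active} in both cases. In C.1 the active subsystem is $Mv\le0$; apply Corollary~\ref{coro:cone} with $B=0$ and $H=M$, and scale the multipliers.

In C.2 the active subsystem is $Mv\le0$, $\varphi(v)\le0$. This is \eqref{eqn:system} with $H$ equal to $M$ followed by a zero row, and $\sigma=(0,\ldots,0,1)^T$. Conditions (a) and (b) become (i) and (ii) of Theorem~\ref{thm:BP}, and (c) becomes \eqref{eqn:KKT}. This proves necessity, and also sufficiency when $\mathcal K\ne\emptyset$. If $\mathcal K=\emptyset$, every solution of the subsystem has $\varphi(v)\le0\le h^Tv$. Then $Av=0$ by \eqref{eqn:strict}, and $v=0$ by Corollary~\ref{coro:cone}.
\end{proof}

The proof shows that \eqref{eqn:KKT} is necessary even when $\mathcal K$ is empty. Hence C.2 remains true if the clause about $\mathcal K$ is deleted.

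\subsection{The Basis Pursuit Denoising II-like Problem}

In the last problem, convex PA functions $g_1,\ldots,g_r$ appear as constraints:
\begin{equation} \label{eqn:BPDN2}
  \min_{x\in\R^N}\ f(Ax-y)\quad\text{subject to}\quad g_i(x)\le\eta_i\ \ (i=1,\ldots,r),\quad Cx\ge d.
\end{equation}
Let $\Jcal:=\{i\mid g_i(x^*)=\eta_i\}$, and form $W_i$ from $g_i$ in the way $W$ was formed from $g$.

\begin{theorem}[{\cite[Theorem 3.4]{MS}, with (ii) corrected}] \label{thm:BPDN2}
A feasible point $x^*$ of \eqref{eqn:BPDN2} is its unique minimizer if and only if
\begin{itemize}
 \item[(i)] $\ker A\cap\ker\Ca\cap\bigcap_{i\in\Jcal}\ker W_i=\{0\}$;
 \item[(ii)] $A^Tz-\Ca^Tz'+\sum_{i\in\Jcal}W_i^Tz_i''=0$ for some $z\in\R^m$, $z'>0$, and $z_i''>0$; and
 \item[(iii)] $h-\Ca^Tw+\sum_{i\in\Jcal}W_i^Tw_i'=0$ for some $w\ge0$ and $w_i'\ge0$.
\end{itemize}
In (iii) one may equivalently write $w_i'=\theta_i\mu_i$, with scalars $\theta_i\ge0$ and vectors $\mu_i\ge0$ such that $\one^T\mu_i=1$.
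\end{theorem}

\begin{proof}
The active subsystem is $-\Ca v\le0$, $W_iv\le0$ $(i\in\Jcal)$, $\varphi(v)\le0$. Stack $-\Ca$, these $W_i$, and a zero row to form $H$. Then apply Lemma~\ref{lem:active} and Proposition~\ref{prop:system} with $\sigma=(0,\ldots,0,1)^T$. The last assertion holds because every nonnegative vector is a nonnegative multiple of a probability vector.
\end{proof}

In \cite{MS}, condition (ii) also asks that $\one^Tz_i''=1$ for every $i\in\Jcal$. Scaling achieves this when $|\Jcal|\le1$. With two active constraints it can fail at a unique minimizer.

\begin{example}
Take $N=2$, $A=[\,0\ \ 1\,]$, $y=0$, $f(t)=t^2$, no constraint $Cx\ge d$, and
\[
  g_1(x)=\max(x_1+x_2,\ x_1-x_2),\qquad g_2(x)=\max(-2x_1+x_2,\ -2x_1-x_2),\qquad \eta_1=\eta_2=0.
\]
The only feasible point is $x^*=0$, so it is the unique minimizer. The first coordinate of the equation in (ii) reads $\one^Tz_1''=2\cdot\one^Tz_2''$. Hence the two sums cannot both equal $1$.
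\end{example}

%-------------------------------------------------------------
\section{Conclusions} \label{sect:conclusion}

The dual certificate for a unique minimizer of a convex PA function over a polyhedron is the stationarity equation of a tilted sum of squares. This proves the main theorem of \cite{MS} by elementary calculus, and two further applications of that theorem give its LASSO and BPDN counterparts.

%-------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{Adler13} I. Adler. The equivalence of linear programs and zero-sum games. {\em International Journal of Game Theory}, 42:165--177, 2013.

\bibitem{BL06} J. M. Borwein and A. S. Lewis. {\em Convex Analysis and Nonlinear Optimization: Theory and Examples}. Springer, 2nd edition, 2006.

\bibitem{CHP17} L. Contesse, J.-B. Hiriart-Urruty, and J.-P. Penot. Least squares solutions of linear inequality systems: a pedestrian approach. {\em RAIRO Operations Research}, 51, 2017.

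\bibitem{Dax93} A. Dax. The relationship between theorems of the alternative, least norm problems, steepest descent directions, and degeneracy: a review. {\em Annals of Operations Research}, 46--47:9--60, 1993.

\bibitem{FNP24} J. Fadili, T. T. A. Nghia, and D. N. Phan. Solution uniqueness of convex optimization problems via the radial cone. arXiv:2401.10346, 2024.

\bibitem{Fuchs04} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. {\em IEEE Transactions on Information Theory}, 50:1341--1344, 2004.

\bibitem{Gilbert17} J. C. Gilbert. On the solution uniqueness characterization in the L1 norm and polyhedral gauge recovery. {\em Journal of Optimization Theory and Applications}, 172:70--101, 2017.

\bibitem{GE03} A. I. Golikov and Yu. G. Evtushenko. Theorems on alternatives and their applications to numerical methods. {\em Computational Mathematics and Mathematical Physics}, 43:338--358, 2003.

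\bibitem{Mangasarian79} O. L. Mangasarian. Uniqueness of solution in linear programming. {\em Linear Algebra and its Applications}, 25:151--162, 1979.

\bibitem{Mangasarian04} O. L. Mangasarian. A Newton method for linear programming. {\em Journal of Optimization Theory and Applications}, 121:1--18, 2004.

\bibitem{McShane73} E. J. McShane. The Lagrange multiplier rule. {\em American Mathematical Monthly}, 80:922--925, 1973.

\bibitem{MS} S. Mousavi and J. Shen. Solution uniqueness of convex piecewise affine functions based optimization with applications to constrained $\ell_1$ minimization. arXiv:1711.05882, 2017. Journal version: {\em ESAIM: Control, Optimisation and Calculus of Variations}, 25, article 56, 2019.

\bibitem{NPVV26} T. T. A. Nghia, H. N. Pham, N. V. Vo, and K. V. H. Vu. Isolated calmness of regularized linear inverse problems. arXiv:2609.06238, 2026.

\bibitem{Stiemke15} E. Stiemke. \"Uber positive L\"osungen homogener linearer Gleichungen. {\em Mathematische Annalen}, 76:340--342, 1915.

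\bibitem{vonStengel24} B. von Stengel. Zero-sum games and linear programming duality. arXiv:2205.11196, 2022.

\bibitem{ZYY16} H. Zhang, M. Yan, and W. Yin. One condition for solution uniqueness and robustness of both $\ell_1$-synthesis and $\ell_1$-analysis minimizations. {\em Advances in Computational Mathematics}, 42:1381--1399, 2016.

\bibitem{ZYC15} H. Zhang, W. Yin, and L. Cheng. Necessary and sufficient conditions of solution uniqueness in 1-norm minimization. {\em Journal of Optimization Theory and Applications}, 164:109--122, 2015.

\end{thebibliography}

\end{document}
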